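# On the Feasible Sets of Systems of Generalized Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many existence theorems for systems of quasi-equilibrium problems assume that the constraint maps have nonempty convex values and open lower sections, and that each player's feasible set is closed. We ask which feasible sets these hypotheses allow. In arbitrary Hausdorff topological vector spaces, we show that the feasibility of a strategy cannot depend on the strategies of the other players. We then prove that a nonempty closed subset $A$ of a compact metrizable convex set $X$ is the fixed point set of a self-map with nonempty convex values and open lower sections if and only if $A$ is locally star-shaped and $X\setminus G$ has Euler characteristic one for every component $G$ of $X\setminus A$. This classifies the feasible sets when the strategy sets are compact and metrizable. As an application, under the usual openness and diagonal quasiconvexity assumptions, every product of compact feasible components with nonzero Euler characteristics contains an equilibrium.

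**Key words:** Euler characteristic, fixed point set, generalized Debreu type equilibrium problem, locally star-shaped set, open lower sections, system of generalized vector quasi-equilibrium problems

## 1. Introduction and Formulations

Ansari et al. [1] studied systems of vector quasi-equilibrium problems by means of maximal element theorems. Peng et al. [2] extended the model to set-valued maps and added a second family of constraints; see also [3]. The existence theorems of [2] differ in their convexity and coercivity assumptions, but they share one hypothesis on the constraints. That hypothesis is the subject of this paper.

Let $I$ be any index set. For each $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of real Hausdorff topological vector spaces. Put $X=\prod_iX_i$, $Y=\prod_iY_i$ and $X^i=\prod_{j\ne i}X_j$, and write $x=(x^i,x_i)$. A set-valued map $D$ is a *Browder map* if its values are nonempty and convex and its lower sections $D^{-1}(z)=\{x:z\in D(x)\}$ are open. We call a system of maps $D_i:X\to2^{X_i}$, $T_i:X\to2^{Y_i}$ *admissible* if they are Browder maps and each *feasible set*

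$$W_i=\{(x,y)\in X\times Y:\ x_i\in D_i(x),\ y_i\in T_i(x)\}$$

is closed in $X\times Y$. This is the hypothesis in question.

Let $Z_i$ be topological vector spaces, and let $C_i:X\to2^{Z_i}$ and $\Psi_i:X\times Y\times X_i\to2^{Z_i}$ be given. The four problems of [2] ask for $(x,y)\in\bigcap_iW_i$ such that, for all $i\in I$ and $z_i\in D_i(x)$, respectively,

(I) $\Psi_i(x,y,z_i)\cap(-\operatorname{int}C_i(x))=\emptyset$;

(II) $\Psi_i(x,y,z_i)\not\subseteq-\operatorname{int}C_i(x)$;

(III) $\Psi_i(x,y,z_i)\subseteq C_i(x)$;

(IV) $\Psi_i(x,y,z_i)\cap C_i(x)\neq\emptyset$.

Fix one of them, and let $P_i(x,y)$ be the set of $z_i\in X_i$ for which its relation fails. The openness and partial diagonal quasiconvexity conditions (a) and (b) in Theorems 3.1–3.4 of [2] then read as follows.

(P) For each $i\in I$, $P_i$ has open lower sections and $x_i\notin\operatorname{co}P_i(x,y)$ for all $(x,y)$.

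Our question is: *which families $\{W_i\}_{i\in I}$ come from admissible systems?* We obtain three results.

(a) For every admissible system, the condition $x_i\in D_i(x)$ is equivalent to $x_i\in A_i$ for a fixed set $A_i$, and $T_i$ is constant over each component of $A_i$ (Theorem 3.1).

(b) When the $X_i$ are compact and metrizable, the possible sets $A_i$ are characterized by one local geometric condition and one global topological condition. This answers the question completely in that setting (Theorems 3.2 and 3.3).

(c) Under (P), every product of compact components of the $A_i$ with nonzero Euler characteristics contains the $x$-part of a solution. The $y$-part can be prescribed arbitrarily among the feasible values (Theorem 4.1).

Local convexity is never assumed.

The main step is to describe the closed fixed point sets of Browder maps. Browder [4] proved that such maps have fixed points on compact convex sets, but we know of no earlier description of these sets. The answer differs from those known for other classes of maps. Every nonempty closed subset of a ball, or of any metrizable convex set, is the fixed point set of a continuous self-map (Robbins [5], Ward [6]). For suitable set-valued contractions, the fixed point set is an absolute retract (see [7]). For Browder maps it can be the boundary of a square together with its centre, but it cannot be a circle together with its centre.

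Several ideas below have earlier sources. Euler characteristic conditions and Hopf's cancellation of fixed points occur in Schirmer's work [8] on deformations of pairs. The map $\Gamma_A$ of Section 2 is a variant of Rockafellar's hypertangent cone [9]. Ben-El-Mechaiekh and Kryszewski [10] obtained equilibria of tangent maps on compact neighbourhood retracts of nonzero Euler characteristic in normed spaces, and Theorem 4.1 rests on the same Lefschetz principle. A recent topological existence theorem for finitely many players, with continuous constraints and acyclic best replies, is given in [11].

Section 2 collects the geometric and topological tools. Section 3 contains the characterization, and Section 4 applies it to Problems (I)–(IV) and to the Debreu type problem.

## 2. Preliminaries

In this section $X$ is a nonempty convex subset of a real Hausdorff topological vector space $E$, and topological notions are relative to $X$. A *polytope* is the convex hull of a nonempty finite set; we give it a Euclidean metric. We write $\operatorname{Fix}D=\{x:x\in D(x)\}$. All partitions of unity are finite, with closed supports inside the corresponding open sets.

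Every point of $X$ has a base of neighbourhoods that are star-shaped about it. Hence the components of an open subset of $X$ are open and polygonally connected.

DEFINITION 2.1. A Browder map $D:X\to2^X$ is *tight* if every finite set $\sigma\subseteq X$ lies in a compact convex set $Q\subseteq X$ such that $D(x)\cap Q\ne\emptyset$ for all $x\in Q$.

*Remark 2.1.* The set $Q$ can be taken to be a polytope: cover $Q$ by finitely many sets $D^{-1}(z)$ with $z\in Q$, and take the convex hull of $\sigma$ and these points $z$.

Tightness is automatic if $X$ is compact. It also holds in the two noncompact situations considered in [2], when there is one player. Suppose first that $D(x)$ meets a fixed compact convex set for all $x$ outside a compact set. Adding $\sigma$ and finitely many further points to that convex set gives a compact convex hull meeting every value of $D$. Suppose next that $X$ is closed and $D$ is $\Phi$-condensing in the sense of [2]. The smallest closed convex set $Q\supseteq\sigma$ with $D(Q)\subseteq Q$ equals $\overline{\operatorname{co}}(\sigma\cup D(Q))$. Thus $\Phi(Q)=\Phi(D(Q))$, and $Q$ is compact.

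DEFINITION 2.2. Let $A\subseteq X$ be closed.

(i) $A$ is *locally star-shaped* if each $p\in A$ has a neighbourhood $U$ such that $[a,p]\subseteq A$ for all $a\in A\cap U$.

(ii) For $a\in A$, $\Gamma_A(a)$ is the set of $z\in X$ for which there are a neighbourhood $U$ of $a$ and $\tau>0$ such that
$$a'+t(z-a')\in A\qquad\text{for all }a'\in A\cap U,\ t\in[0,\tau].$$

*Remark 2.2.* Finite unions of closed convex sets are locally star-shaped. If $A$ is locally star-shaped, then $a\in\Gamma_A(a)$ for all $a\in A$. Each component $M$ of $A$ is then open in $A$ and locally star-shaped, and $\Gamma_M=\Gamma_A$ on $M$.

Let $H^*$ denote Čech cohomology with rational coefficients. When $H^*(M)$ has finite total dimension, put $\chi(M)=\sum_k(-1)^k\dim H^k(M)$. We use the following classical facts.

(F1) On paracompact Hausdorff spaces, $H^*$ is homotopy invariant and has a Mayer–Vietoris sequence for covers by two closed sets. The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies. On compact Euclidean neighbourhood retracts (ENRs), $H^*$ agrees with singular cohomology and has finite total dimension. See [12, Chapter 6].

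(F2) A compact locally contractible subset of $\mathbb R^n$ is an ENR. In particular, so is a compact locally star-shaped subset. Let $f$ be a continuous self-map of a compact ENR $B$, and let $G\subseteq B$ be open with $G\cap\operatorname{Fix}f$ compact. The fixed point index $\operatorname{ind}(f,G)$ is additive, and is invariant under homotopies whose fixed points in $G$ stay in a compact subset of $G$. For $G=B$ it is the Lefschetz number, which equals $\chi(B)$ if $f$ is homotopic to the identity. If $f(G)$ lies in a compact ENR $M\subseteq B$, the index can be computed in $M$. See [13, Sections IV.8, VII.5 and VII.6].

(F3) Let $\Omega\subseteq\mathbb R^n$, $n\ge1$, be open and connected. A continuous map $v:\Omega\to\mathbb R^n$ with compact zero set and degree zero can be changed on a compact subset of $\Omega$ into a continuous map without zeros. This is Hopf's extension theorem [14, Section 5.1], applied to a compact connected smooth domain containing the zeros in its interior. The case $n=1$ is elementary.

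LEMMA 2.1. *Let $A\subseteq X$ be closed.*

(i) *The map $\Gamma_A:A\to2^X$ has convex values contained in $\operatorname{span}A$, and its lower sections are open in $A$.*

(ii) *Let $S$ be a compact space, and let $\pi:S\to A$ and $\lambda_1,\dots,\lambda_m:S\to[0,1]$ be continuous. Suppose that $z_k\in\Gamma_A(\pi(s))$ for all $s\in\operatorname{supp}\lambda_k$. Then there is $\tau\in(0,1)$ such that*
$$\pi(s)+t\sum_k\lambda_k(s)(z_k-\pi(s))\in A\qquad(s\in S,\ 0\le t\le\tau).$$

*Proof.* Let $z_1,\dots,z_m\in\Gamma_A(a)$. We claim that $a'+\sum_kt_k(z_k-a')\in A$ for all $a'\in A$ in some neighbourhood of $a$ and all $t_k$ in some interval $[0,\delta]$, $\delta>0$. This point equals $a''+t_m(z_m-a'')$, where
$$a''=a'+\sum_{k<m}\frac{t_k}{1-t_m}(z_k-a').$$
By induction $a''\in A$, and by continuity $a''$ is near $a$. The claim therefore follows from $z_m\in\Gamma_A(a)$.

The claim shows that $\Gamma_A(a)$ is convex. The rest of (i) is immediate from the definition. For (ii), fix $s_0\in S$ and apply the claim at $\pi(s_0)$ to those $z_k$ with $s_0\in\operatorname{supp}\lambda_k$. The other $\lambda_k$ vanish near $s_0$, so some $\tau$ works near $s_0$. Compactness gives a uniform $\tau$. □

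LEMMA 2.2. *Let $D:X\to2^X$ be a Browder map such that $A=\operatorname{Fix}D$ is closed. Then $A$ is locally star-shaped, and $D(a)\subseteq\Gamma_A(a)$ for all $a\in A$.*

*Proof.* We first show that, for every $z\in X$,
$$a\in A,\quad b\in[a,z],\quad[a,b]\subseteq D^{-1}(z)\quad\Longrightarrow\quad[a,b]\subseteq A.\tag{1}$$
As $A$ is closed, $[a,b]$ has a longest initial segment $[a,c]$ contained in $A$. Suppose $c\neq b$. Every $c'\in[c,b]$ near $c$ lies in $D^{-1}(c)\cap D^{-1}(z)$. Hence $c'\in[c,z]\subseteq D(c')$, contradicting the choice of $c$.

For $p\in A$, take a neighbourhood $U\subseteq D^{-1}(p)$ that is star-shaped about $p$. By (1), $[a,p]\subseteq A$ for all $a\in A\cap U$.

If $z\in D(a)$, then $a'+t(z-a')\in D^{-1}(z)$ for all $(a',t)\in X\times[0,1]$ near $(a,0)$. So (1) gives $z\in\Gamma_A(a)$. □

The next lemma reduces Euler characteristics to finite dimensions.

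LEMMA 2.3. *Let $A\subseteq X$ be nonempty, compact and locally star-shaped. There is a polytope $B_0\subseteq X$ meeting $A$ such that, for every polytope $B$ with $B_0\subseteq B\subseteq X$:*

(i) *$\chi(A)$ is defined and equals $\chi(A\cap B)$;*

(ii) *if $X$ is paracompact and $G$ is a union of components of $X\setminus A$, then $\chi(X\setminus G)$ is defined and equals $\chi(B\setminus G)$.*

*Proof.* Cover $A$ by finitely many sets $\Gamma_A^{-1}(p_k)$ with $p_k\in A$, and take a subordinate partition of unity $\{\lambda_k\}$ on $A$. Put $B_0=\operatorname{co}\{p_k\}$ and
$$f_t(a)=(1-t)a+t\sum_k\lambda_k(a)p_k .$$
By Lemma 2.1, there is $\tau\in(0,1)$ such that $f_t(A)\subseteq A$ for $0\le t\le\tau$. For $0<s\le1$, let
$$A_s=A\cap\{ra+(1-r)b:\ a\in A,\ b\in B,\ 0\le r\le s\}.$$
These sets are compact, $A_1=A$, and $f_t(A_s)\subseteq A_{(1-t)s}$. Compactness of $[0,1]\times A\times B$ also gives $\bigcap_sA_s=A\cap B$.

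Choose $n$ with $(1-\tau)^n\le s$. The iterates $f_t^n$, $0\le t\le\tau$, form a homotopy that preserves both $A$ and $A_s$, starts at the identity, and ends at a map into $A_s$. Hence the inclusion $A_s\subseteq A$ is a homotopy equivalence. By (F1), the restriction $H^*(A)\to H^*(A\cap B)$ is an isomorphism. Since $A\cap B$ is a compact ENR, (i) follows.

The closed sets $X\setminus G$ and $A\cup G$ cover the contractible space $X$, and their intersection is $A$. Thus restrictions induce an isomorphism of reduced groups
$$\widetilde H^*(X\setminus G)\oplus\widetilde H^*(A\cup G)\cong\widetilde H^*(A).$$
The same holds after intersecting all sets with $B$. Restriction to $B$ is an isomorphism on the right side, so it is an isomorphism on each summand on the left. This proves (ii). □

LEMMA 2.4. *Let $B$ be a polytope, and let $A\subseteq B$ be nonempty, closed and locally star-shaped. Let $D:B\to2^B$ be a Browder map with $N\cap\operatorname{Fix}D=A$ for some open $N\subseteq B$. If $f$ is a continuous selection of $D$ and $G$ is a union of components of $B\setminus A$, then*
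$$\operatorname{ind}(f,G)=1-\chi(B\setminus G).\tag{2}$$

*Proof.* Put $M=B\setminus G$, and let $U(p,r)$ denote an open ball in $B$. For $p\in A$, choose $r_p>0$ such that $A\cap U(p,2r_p)$ is star-shaped about $p$ and $U(p,r_p)\subseteq D^{-1}(p)$. For $p\in M\setminus A$, choose $r_p>0$ with $U(p,2r_p)\subseteq M$.

In both cases $M\cap U(p,2r_p)$ is star-shaped about $p$. Indeed, for $p\in A$, a segment from a point of $(M\setminus A)\cap U(p,2r_p)$ to $p$ stays in one component of $B\setminus A$ until it first meets $A$, and then stays in $A$. In particular, $M$ is a compact ENR.

We claim that
$$p_1,\dots,p_m\in M,\quad x\in\bigcap_jU(p_j,r_{p_j})\quad\Longrightarrow\quad\operatorname{co}\{p_1,\dots,p_m\}\subseteq M,\tag{3}$$
and that $\operatorname{co}\{p_1,\dots,p_m,x\}\subseteq M$ if also $x\in M$. Order the points so that $r_{p_1}\ge\dots\ge r_{p_m}$. Then $p_{j+1},\dots,p_m$ and $x$ lie in the convex set $U(p_j,2r_{p_j})$. Both assertions follow by downward induction on $j$, using star-shapedness about $p_j$.

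Cover $B$ by the sets $U(p,r_p)$, $p\in M$, labelled by $p$, and the sets $G\cap D^{-1}(z)$, $z\in B$, labelled by $z$. Average the labels with a subordinate partition of unity. This gives a continuous map $h:B\to B$.

Let $O$ be the complement of the supports belonging to sets of the second kind. It is an open neighbourhood of $M$. By the claim, $h(O)\subseteq M$, and $[x,h(x)]\subseteq M$ for $x\in M$. Hence $\operatorname{ind}(h,O)=\chi(M)$ by (F2). Since $O\cup G=B$ and $h$ has no fixed point in $O\cap G$, additivity gives
$$1=\operatorname{ind}(h,B)=\chi(M)+\operatorname{ind}(h,G).$$

A ball $U(p,r_p)$ can meet $G$ only if $p\in A$. Therefore $h(x)\in D(x)$ on $G$. The fixed points in $G$ of the linear homotopy from $h$ to $f$ thus lie in $G\setminus N=(G\cup A)\setminus N$, which is compact. So $\operatorname{ind}(h,G)=\operatorname{ind}(f,G)$. □

We shall need Hopf's cancellation in the following form.

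LEMMA 2.5. *Let $B$ be a polytope, $G\subseteq B$ a nonempty connected open set, and $f:B\to B$ continuous. If $G\cap\operatorname{Fix}f$ is compact and $\operatorname{ind}(f,G)=0$, then $f$ can be changed on a compact subset of $G$ into a continuous self-map of $B$ with no fixed point in $G$.*

*Proof.* Since the index is zero, $B$ is not a point. We may assume that $B\subseteq\mathbb R^n$, $n\geq1$, has an interior point $c$. The set $\Omega=G\cap\operatorname{int}B$ is connected, because each point of $G$ has a neighbourhood meeting $\Omega$ in a nonempty convex set.

Choose a continuous $\mu:B\to[0,1]$ with support in $G$ and equal to $1$ near $G\cap\operatorname{Fix}f$. Replace $f$ by $(1-\varepsilon\mu)f+\varepsilon\mu c$. For small $\varepsilon>0$ the index is unchanged, and the fixed points in $G$ lie where $\mu=1$. They therefore form a compact subset of $\Omega$.

By (F3), $f-\mathrm{id}$ can be changed on a compact set $\Sigma\subseteq\Omega$ into a continuous map $w:B\to\mathbb R^n$ with no zero in $G$. Take a continuous $\theta:B\to(0,1]$ that equals $1$ outside a compact subset of $\Omega$ and is so small on $\Sigma$ that $x+\theta(x)w(x)\in B$ there. Outside $\Sigma$, this point lies in $[x,f(x)]$. Hence $\mathrm{id}+\theta w$ is the required map. □

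## 3. Characterization Results

We begin with the restrictions that hold for every admissible system.

THEOREM 3.1. *Let $(D_i,T_i)_{i\in I}$ be admissible. For each $i\in I$ there is a closed, locally star-shaped, possibly empty set $A_i\subseteq X_i$ such that:*

(i) *$x_i\in D_i(x)$ if and only if $x_i\in A_i$;*

(ii) *$D_i(x)\subseteq\Gamma_{A_i}(x_i)$ whenever $x_i\in A_i$;*

(iii) *for each component $M$ of $A_i$, the map $T_i$ has a constant value $K_i(M)$ on $X^i\times M$, and this value is closed in $Y_i$.*

*Consequently, with $M$ running over the components of $A_i$,*
$$W_i=\bigcup_M\{(x,y)\in X\times Y:\ x_i\in M,\ y_i\in K_i(M)\}.\tag{4}$$

*Proof.* Put $\Delta_i=\{x\in X:x_i\in D_i(x)\}$. Let a net $(x_\alpha)$ in $\Delta_i$ converge to $x\in X$, and choose $y\in Y$ with $y_i\in T_i(x)$. Since $T_i^{-1}(y_i)$ is open, eventually $(x_\alpha,y)\in W_i$. Thus $(x,y)\in W_i$, and $\Delta_i$ is closed.

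Fix $a\in X_i$. The set $\{x^i:a\in D_i(x^i,a)\}$ is a section of the closed set $\Delta_i$, and also a section of the open set $D_i^{-1}(a)$. As $X^i$ is connected, it is empty or all of $X^i$. Hence $\Delta_i=X^i\times A_i$ for a closed set $A_i$, which is (i).

For every $x^i$ we now have $A_i=\operatorname{Fix}D_i(x^i,\cdot)$. Lemma 2.2 gives local star-shapedness and (ii).

Finally, for $v\in Y_i$, the set $\Delta_i\cap T_i^{-1}(v)$ is open in $\Delta_i$. It is also closed, being a section of $W_i$. So $T_i$ is constant on each connected set $X^i\times M$. Its value there is closed because $W_i$ is closed. □

*Remark 3.1.* In Debreu's model [15], $D_i$ depends only on $x^i$. Then (i) gives $D_i\equiv A_i$, which is the familiar fact that a map on a connected space with closed graph and open lower sections is constant. Theorem 3.1 shows that allowing dependence on $x_i$ still produces no coupled feasible set. For example, the shared constraint $x_1+x_2\le1$ on $[0,1]^2$ cannot be described by any admissible two-player system. Theorems that assume only lower semicontinuity of the constraints, such as that of [16], are not subject to this restriction.

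The following theorem is our main result.

THEOREM 3.2. *Let $X$ be a paracompact (for instance, compact or metrizable) convex subset of a real Hausdorff topological vector space $E$, and let $A\subseteq X$ be nonempty and compact. Consider the statements:*

(a) *$A=\operatorname{Fix}D$ for a tight Browder map $D:X\to2^X$;*

(b) *$A$ is locally star-shaped, and $\chi(X\setminus G)=1$ for every component $G$ of $X\setminus A$.*

*Then* (a) *implies* (b) *and $\chi(A)=1$. If $A$ is metrizable, then* (b) *implies* (a), *and $D$ can be chosen so that $D=\Gamma_A$ on $A$.*

*Proof.* Assume (a). By Lemma 2.2, $A$ is locally star-shaped. Take $B_0$ from Lemma 2.3. By Remark 2.1, there is a polytope $B\supseteq B_0$ on which $x\mapsto D(x)\cap B$ is a Browder map. A partition of unity gives it a continuous selection $f$, and $f$ has no fixed point outside $A$. For any union $G$ of components of $X\setminus A$, Lemmas 2.4 and 2.3 yield
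$$0=\operatorname{ind}(f,G\cap B)=1-\chi(B\setminus G)=1-\chi(X\setminus G).$$
This proves (b). Taking $G=X\setminus A$ gives $\chi(A)=1$.

Now assume (b), with $A$ metrizable. We construct $D$ in four steps.

*Step 1. A substitute for a norm.* Put $L=\operatorname{span}A$. We construct a continuous $q:E\to[0,1]$ such that
$$q(0)=0,\qquad q(tv)<q(v)\quad(v\in L\setminus\{0\},\ 0\le t<1).\tag{5}$$
The space $L$ is a continuous image of the disjoint union of the compact metrizable spaces $[-n,n]^n\times A^n$. Hence $L\setminus\{0\}$ is Lindelöf. Since $E$ is completely regular, there are continuous functions $u_n:E\to[0,1]$, $n\geq1$, vanishing at $0$, such that the sets $\{u_n>0\}$ cover $L\setminus\{0\}$. Define
$$u=\sum_n2^{-n}u_n,\qquad w(v)=\max_{0\le s\le1}u(sv),\qquad q(v)=\int_0^1w(sv)\,ds.$$
These functions are continuous, and $w(stv)\le w(sv)$ for $s,t\in[0,1]$. If $q(tv)=q(v)$ with $0\le t<1$, equality holds for every $s\in[0,1]$. Then $w(v)=w(t^nv)\to0$, which is impossible for $v\in L\setminus\{0\}$. This proves (5).

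*Step 2. The map near $A$.* For $x\in X$, let $\Pi(x)$ be the set of minimizers of $a\mapsto q(x-a)$ on $A$. By Berge's maximum theorem, $\Pi$ is upper semicontinuous with nonempty values. By (5), $\Pi(a)=\{a\}$ for $a\in A$. Put
$$D_0(x)=\bigcap_{a\in\Pi(x)}\Gamma_A(a).$$
The values of $D_0$ are convex, though possibly empty. Its lower sections
$$D_0^{-1}(z)=\{x:\Pi(x)\subseteq\Gamma_A^{-1}(z)\}$$
are open. Since $D_0=\Gamma_A$ on $A$, we have $A\subseteq\operatorname{Fix}D_0$.

Conversely, let $x\in D_0(x)$ and $a\in\Pi(x)$. Then $x-a\in L$, and $a'=a+t(x-a)\in A$ for some $t\in(0,1)$. If $x\ne a$, then
$$q(x-a')=q((1-t)(x-a))<q(x-a),$$
contradicting $a\in\Pi(x)$. Hence $\operatorname{Fix}D_0=A$.

*Step 3. A continuous map with no fixed point outside $A$.* The space $X$ is normal. Choose $p_1,\dots,p_m\in A$ and an open set $N$ with
$$A\subseteq N\subseteq\overline N\subseteq\bigcup_kD_0^{-1}(p_k).$$
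Put $D_1(x)=D_0(x)$ on $\overline N$ and $D_1(x)=X$ elsewhere. Then $D_1$ is a Browder map with $N\cap\operatorname{Fix}D_1=A$, and the sets $D_1^{-1}(p_k)$ cover $X$. A subordinate partition of unity $\{\lambda_k\}$ gives a continuous selection
$$f=\sum_k\lambda_kp_k:X\to B_1=\operatorname{co}\{p_1,\dots,p_m\}$$
of $D_1$.

The set $R=(\operatorname{Fix}f)\setminus A=(\operatorname{Fix}f)\setminus N$ is compact. It therefore meets only finitely many components of $B_1\setminus A$. Whenever two of these lie in the same component of $X\setminus A$, join them by a polygonal path in that component. Let $B\subseteq X$ be a polytope containing these paths, $B_1$, and the polytope $B_0$ of Lemma 2.3.

If a component $G$ of $X\setminus A$ meets $R$, then $R\cap G$ lies in a single component $G'$ of $B\setminus A$. Apply Lemma 2.4 to $A\cap B$ and the map $x\mapsto D_1(x)\cap B$. With Lemma 2.3 and (b), this gives
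$$\operatorname{ind}(f|_B,G')=\operatorname{ind}(f|_B,G\cap B)=1-\chi(X\setminus G)=0.$$
Applying Lemma 2.5 to these finitely many sets $G'$, we obtain a continuous $g:B\to B$ that has no fixed point outside $A$ and agrees with $f$ outside a compact set $\Sigma\subseteq B\setminus A$.

Choose open sets $N_1,N_2\subseteq X$ with
$$A\subseteq N_2\subseteq\overline{N_2}\subseteq N_1\subseteq\overline{N_1}\subseteq N\setminus\Sigma.$$
Set $g=f$ on $\overline{N_1}$. Tietze's theorem, followed by a retraction onto $B$, extends $g$ from $B\cup\overline{N_1}$ to a continuous map $g:X\to B$. Every fixed point of this extension lies in $B$, so $\operatorname{Fix}g\subseteq A$.

*Step 4. Joining $D_0$ to $g$.* Define
$$F(x)=\begin{cases}\operatorname{co}\{p_k:\lambda_k(x)>0\},&x\in N_1,\\ \{g(x)\},&x\notin N_1.\end{cases}$$
Then $g(x)\in F(x)\subseteq B$ for all $x$. For $x\in N_1$ we have $F(x)\subseteq D_0(x)$, and $F(x)\subseteq F(x')$ for all $x'$ near $x$.

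There is $\varepsilon>0$ such that
$$\operatorname{dist}(x,F(x))\ge\varepsilon\qquad(x\in B\setminus N_2).\tag{6}$$
Otherwise there is a sequence $x_n\to x$ in the compact set $B\setminus N_2$ with $\operatorname{dist}(x_n,F(x_n))\to0$. If $x_n\notin N_1$ infinitely often, then $g(x)=x$. If not, we may assume that $x_n\in N_1$ and that $J=\{k:\lambda_k(x_n)>0\}$ is independent of $n$. Then $x\in\overline{N_1}$, and $x\in\operatorname{supp}\lambda_k$ for $k\in J$. Thus
$$x\in\operatorname{co}\{p_k:k\in J\}\subseteq D_1(x)=D_0(x).$$
In both cases $x\in A$, contradicting $x\notin N_2$.

Finally, put
$$D(x)=\begin{cases}D_0(x),&x\in N_2,\\ F(x),&x\in\overline{N_2}\setminus N_2,\\ \{z\in B:\operatorname{dist}(z,F(x))<\varepsilon\},&x\notin\overline{N_2}.\end{cases}$$
Each $D(x)$ is convex and contains $F(x)$. Let $z\in D(x)$. We check that $z\in D(x')$ for all $x'$ near $x$.

- If $x\in N_2$, this holds because $D_0$ has open lower sections.
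- If $x\in\overline{N_2}\setminus N_2$, then $z\in F(x)\subseteq F(x')\subseteq D(x')$.
- If $x\in N_1\setminus\overline{N_2}$, it follows from $F(x)\subseteq F(x')$.
- If $x\notin N_1$, then $|z-g(x')|<\varepsilon$ and $g(x')\in F(x')$.

So $D$ is a Browder map. It is tight because all its values meet $B$. By Step 2, its fixed points in $N_2$ are exactly the points of $A$, and $D=\Gamma_A$ on $A$. By (6), it has no fixed point outside $N_2$. □

*Remark 3.2.* Metrizability of $A$ was used only to obtain (5). We do not know whether it can be omitted. If $X\setminus A$ is connected, condition (b) says simply that $A$ is locally star-shaped and $\chi(A)=1$.

EXAMPLE 3.1. Divide $X=[0,m]\times[0,1]$ into $m$ unit squares, and let $A$ consist of their boundaries and their centres. Each component $G$ of $X\setminus A$ is a punctured open square. The set $X\setminus G$ is homotopy equivalent to the disjoint union of a circle and a point, so (b) holds. Thus $A$ is the fixed point set of a Browder map. It has $m+1$ components, with Euler characteristics $1-m,1,\dots,1$.

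For $m=1$, the pair $(X,A)$ is homeomorphic to a disc paired with its boundary circle and centre. The latter subset is not locally star-shaped, so it is not the fixed point set of any Browder map.

For $m=2$, replace the centre of the second square by a new interior point of the first. The resulting set is still locally star-shaped and has Euler characteristic one. It nevertheless fails (b), since $\chi(X\setminus G)=0$ for the second open square $G$.

We can now answer the question of Section 1.

THEOREM 3.3. *Let $I$ be any index set, and let every $X_i$ be compact and metrizable. Subsets $W_i\subseteq X\times Y$, $i\in I$, are the feasible sets of an admissible system if and only if each has the form* (4), *where*

(i) *$A_i\subseteq X_i$ is nonempty, closed and locally star-shaped;*

(ii) *$\chi(X_i\setminus G)=1$ for every component $G$ of $X_i\setminus A_i$;*

(iii) *each $K_i(M)$ is a nonempty closed convex subset of $Y_i$.*

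*In that case they are the feasible sets of an admissible system $(\widehat D_i,\widehat T_i)_{i\in I}$ in which $\widehat D_i$ and $\widehat T_i$ depend only on $x_i$ and which has the following property. For any $C_i$ and $\Psi_i$, a solution of one of Problems* (I)–(IV) *for this system solves the same problem for every admissible system with feasible sets $W_i$.*

*Proof.* Let $(D_i,T_i)_{i\in I}$ be admissible. By Theorem 3.1, (4) and (iii) hold, and $A_i=\operatorname{Fix}D_i(x^i,\cdot)$ is closed. It is nonempty by Browder's theorem [4]. Theorem 3.2 gives (i) and (ii).

Conversely, assume (i)–(iii). Theorem 3.2 gives a Browder map $\widehat D_i:X_i\to2^{X_i}$ with fixed point set $A_i$ and with $\widehat D_i=\Gamma_{A_i}$ on $A_i$. Put $\widehat T_i(x_i)=K_i(M)$ if $x_i$ lies in the component $M$ of $A_i$, and $\widehat T_i(x_i)=Y_i$ if $x_i\notin A_i$.

By Remark 2.2, $A_i$ has finitely many components. The complement of a lower section of $\widehat T_i$ is a union of some of them, so it is closed. The feasible sets of this system are the closed sets (4). Hence the system is admissible.

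For any admissible system with the same feasible sets, Theorem 3.1(ii) gives $D_i(x)\subseteq\widehat D_i(x_i)$ whenever $x_i\in A_i$. This proves the last assertion. □

## 4. Applications

The structure of the feasible sets also tells us where solutions lie. We keep the notation of Theorem 3.1.

THEOREM 4.1. *Let $I$ be any index set and $(D_i,T_i)_{i\in I}$ an admissible system. Consider one of Problems* (I)–(IV), *and assume* (P). *For each $i\in I$, let $M_i$ be a compact component of $A_i$ with $\chi(M_i)\neq0$. Then for every $\bar y\in\prod_iK_i(M_i)$ there is $\bar x\in\prod_iM_i$ such that $(\bar x,\bar y)$ is a solution.*

*Proof.* Put $M=\prod_iM_i$. By (4), $M\times\{\bar y\}\subseteq\bigcap_iW_i$. Suppose that this set contains no solution. Then the compact set $M$ is covered by finitely many relatively open sets
$$O_k=\{x\in M:\ z_k\in D_{i_k}(x)\cap P_{i_k}(x,\bar y)\},\qquad k=1,\dots,m.$$
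Let $J=\{i_1,\dots,i_m\}$. For $i\in J$, use Lemma 2.3(i) to choose a polytope $B_i\subseteq X_i$ that contains all $z_k$ with $i_k=i$ and satisfies $\chi(M_i\cap B_i)=\chi(M_i)$. For $i\notin J$, fix $a_i\in M_i$. Then
$$S=\prod_{i\in J}(M_i\cap B_i)\times\prod_{i\notin J}\{a_i\}$$
is a compact ENR with $\chi(S)=\prod_{i\in J}\chi(M_i)\ne0$.

Take a partition of unity $\{\lambda_k\}$ on $S$ subordinate to $\{O_k\}$, and define
$$g_t(x)_i=x_i+t\sum_{k:\,i_k=i}\lambda_k(x)(z_k-x_i).$$
By Theorem 3.1(ii) and Remark 2.2, $z_k\in\Gamma_{M_{i_k}}(x_{i_k})$ for $x\in\operatorname{supp}\lambda_k$. Lemma 2.1(ii) and the convexity of the $B_i$ give $\tau\in(0,1)$ such that $g_t(S)\subseteq S$ for $0\le t\le\tau$. Thus $g_\tau$ is homotopic to the identity. By the Lefschetz theorem it has a fixed point $x$.

Choose $i$ with $\sum_{i_k=i}\lambda_k(x)>0$. The equation $g_\tau(x)_i=x_i$ expresses $x_i$ as a convex combination of points $z_k$ with $i_k=i$ and $\lambda_k(x)>0$. These points belong to $P_i(x,\bar y)$, contradicting (P). □

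COROLLARY 4.1. *Let the system be admissible and every $X_i$ compact. Let $n_i$ be the number of components of $A_i$ with nonzero Euler characteristic. Then $1\le n_i<\infty$. Under* (P), *each of Problems* (I)–(IV) *has at least $\prod_in_i$ solutions with distinct $x$-parts. Moreover, there is one $\bar y\in Y$ that is the $y$-part of a solution for all data $C_i,\Psi_i$ satisfying* (P).

*Proof.* The set $A_i$ is nonempty and compact, so it has finitely many components. By the first part of Theorem 3.2, their Euler characteristics add up to $1$. Apply Theorem 4.1 to every choice of components with nonzero Euler characteristics. The sets $K_i(M_i)$ do not depend on $C_i$ or $\Psi_i$. □

*Remark 4.1.* For compact $X_i$, Corollary 4.1 strengthens Theorems 3.1–3.4 of [2], which give one solution without locating it, and it needs no coercivity in $y$. For instance, if $n$ players each have the set $A$ of Example 3.1 with $m\ge2$, there are at least $(m+1)^n$ solutions. For noncompact $X_i$, Theorem 4.1 needs neither coercivity nor a condensing map. It does require compact components, so it does not contain the noncompact results of [2].

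The condition $\chi(M_i)\neq0$ cannot be dropped.

EXAMPLE 4.1. Take one player, with $X=[-2,2]^2$ and $Y$ a singleton. Let
$$M=\{x:1\le\|x\|_\infty\le2\},\qquad A=M\cup\{0\}.$$
Then $\chi(M)=0$. By Theorem 3.2, $A=\operatorname{Fix}D$ for a Browder map with $D=\Gamma_A$ on $A$. For $x=(r,s)$ and $z=(u,v)$, put $C(x)=[0,\infty)$ and $\Psi(x,y,z)=\{su-rv\}$. In all four problems, $P(x,y)=\{z\in X:rv-su>0\}$, and (P) holds.

The following points belong to $D(x)\cap P(x,y)$:

- $(-s,r)$, if $\|x\|_\infty>1$;
- $(2,2)$, if $x=(1,s)$ with $|s|<1$;
- $(2,-1)$, if $x=(1,-1)$.

Rotations through right angles cover the remaining points of $M$. Hence $M$ contains no solution.

We finish with the generalized Debreu type problem of [2].

COROLLARY 4.2. *Let $(D_i,T_i)_{i\in I}$ and $M_i$ be as in Theorem* 4.1, *and let $\phi_i:X\times Y\to Z_i$ be continuous. Assume for each $i\in I$ that:*

(i) *every $C_i(x)$ is a proper closed convex cone with nonempty interior, and $x\mapsto Z_i\setminus(-\operatorname{int}C_i(x))$ has closed graph;*

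(ii) *for all $x^i\in X^i$, $y\in Y$, $u,v\in X_i$ and $z\in[u,v]$,*
$$\phi_i((x^i,z),y)\in\operatorname{co}\{\phi_i((x^i,u),y),\phi_i((x^i,v),y)\}-\bigcap_{x'\in X}C_i(x').$$

*Then for every $\bar y\in\prod_iK_i(M_i)$ there is $\bar x\in\prod_iM_i$ such that, for all $i\in I$, we have $\bar x_i\in D_i(\bar x)$, $\bar y_i\in T_i(\bar x)$ and*
$$\phi_i((\bar x^i,z_i),\bar y)-\phi_i(\bar x,\bar y)\notin-\operatorname{int}C_i(\bar x)\qquad\text{for all }z_i\in D_i(\bar x).$$

*Proof.* Consider Problem (II) with $\Psi_i(x,y,z_i)=\{\phi_i((x^i,z_i),y)-\phi_i(x,y)\}$. By continuity and (i), $P_i$ has open lower sections. By (ii), its values are convex. Since $0\notin\operatorname{int}C_i(x)$, we have $x_i\notin P_i(x,y)$. Thus (P) holds, and Theorem 4.1 applies. □
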